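\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb{G}}

\begin{document}

\title{Positivity-free Policy Evaluation from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental propensity score policies can be evaluated from observational data without the positivity assumption. The main limit theorem of Zhao, Chambaz, Josse and Yang states that the one-step and cross-fitted estimators of their value are asymptotically normal and efficient when the nuisance errors are $o_p(n^{-1/4})$. This article gives a short proof. The error of the estimated influence function obeys a two-term pointwise identity, from which its mean and its norm can both be read. Neither the outcome nor the fitted regressions need to be bounded. The same identity shows that the boundedness hypothesis in the original statement requires a correction, and that the hypothesis used here is necessary as well as sufficient.
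\end{abstract}

\section{Introduction}

Learning treatment rules from data is a long-standing problem in biostatistics \citep{murphy} and econometrics \citep{athey}, and it starts with estimating the value of a candidate rule. The usual estimators divide by the propensity score. \citet{zhao} avoid this by considering policies that multiply the odds of treatment by a function $\delta$ of the covariates. Their main limit theorem gives the efficient normal limit for a debiased estimator of the value. It has two versions: their Theorem~1 uses a Donsker condition, and their Theorem~2 uses cross-fitting. The proof goes through a von Mises expansion, a bound on its remainder and, for cross-fitting, a separate comparison of three pairs of fractions.

Several earlier and later results are close. \citet{kennedy} introduces incremental interventions and proves asymptotic normality for constant $\delta$ in longitudinal studies. \citet{bonvini} present the case of a single time point. Both take the $L_2$ convergence of the estimated influence function as a hypothesis. \citet{diaz} and \citet{schindl} study exponential tilts of general treatments; the compact form \eqref{eq:compact} below is the binary analogue of the formula in \citet[Section~5.1]{schindl}. \citet{rotnitzky} show that averages of ratios of conditional means have a bias of product form, which is the content of our equation \eqref{eq:bias}. \citet[Theorem~4]{huang} treat continuous multivariate exposures with bounded outcomes, by passing from rates for the original nuisance functions to rates for a density ratio and a tilted regression. \citet{agniel} treat vectors of binary treatments. \citet{okubo} shows by example that a bound on the conditional effect cannot simply be dropped for overlap-weighted estimands.

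The shortest route we can assemble from this literature has three analytic parts: compute the product bias, transfer the assumed rates to two derived nuisance functions, and prove separately that the estimated influence function converges in $L_2$. We merge these parts. We clear denominators in the true and the estimated influence functions and subtract before integrating. The outcome cancels, the propensity error appears as an explicit factor, and one pointwise inequality then controls both the bias and the norm. This kind of subtraction is familiar from the analysis of augmented inverse probability weighting \citep{robins,chernozhukov}, and the final probabilistic step is standard. Our contribution is the arrangement \eqref{eq:key}, the resulting short proof, and a converse.

The converse settles the strength of the result. \citet{zhao} ask that $|Y|$ and $|\delta(X)|$ be ``bounded in probability''. Read literally, or as almost sure upper bounds, this is not enough, and their statement is false. The natural repair is to bound $\delta$ away from zero as well, as \citet{kennedy} does. We prove the theorem under a condition weaker than this repair. Subject only to square integrability, our condition holds for every distribution and policy for which the conclusion follows from the remaining hypotheses.

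Section~\ref{sec:frame} fixes the notation, Section~\ref{sec:eff} states the identity, and Section~\ref{sec:asym} states the limit theorems and their converse. Section~\ref{sec:disc} comments on the scope. Complete proofs are in the Supplementary Material.

\section{Statistical Framework}\label{sec:frame}

We observe $n$ independent copies of $O=(X,A,Y)\sim P$, with covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$ and an integrable outcome $Y$. Put
\[
\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .
\]
Where treatment $a$ has conditional probability zero, $P$ does not determine $\mu_a$. We fix real-valued versions once and for all, and take them bounded if $Y$ is bounded. The argument $X$ is usually omitted.

We write $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$, holding $f$ fixed if it was estimated from data. The empirical measure is $P_n$, and $\G_n=\sqrt n(P_n-P)$.

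\subsection{Causal Assumptions}

Let $Y(0)$ and $Y(1)$ be integrable potential outcomes. The next two assumptions serve only to give the estimand a causal meaning.

\begin{assumption}[Consistency]\label{as:cons}
$Y=AY(1)+(1-A)Y(0)$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{as:unc}
Each $Y(a)$ is independent of $A$ given $X$.
\end{assumption}

The propensity score is unrestricted and may take the values $0$ and $1$.

\subsection{Incremental Propensity Score Policies}

Fix a known measurable function $\delta:\mathcal X\to(0,\infty)$ and define
\begin{equation}\label{eq:defs}
D=1+(\delta-1)\pi,\qquad d=\frac{\delta\pi}{D},\qquad m=d\mu_1+(1-d)\mu_0 .
\end{equation}
Then $D$ lies between $1$ and $\delta$, and $1-d=(1-\pi)/D$. The policy treats a unit with probability $d(X)$, and its value is $V(d)=E[dY(1)+(1-d)Y(0)]$.

\section{Identification and Efficiency Theory}\label{sec:eff}

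\subsection{Identification}

We first recall the identification formula of \citet{kennedy} and \citet{zhao}.

\begin{proposition}[Identification]\label{prop:id}
If Assumptions~\ref{as:cons} and \ref{as:unc} hold, then $V(d)$ equals $\Psi=\Psi(P):=Pm$.
\end{proposition}

\subsection{Efficient Off-policy Evaluation}

The influence function of \citet{zhao} is $\phi=\xi-\Psi$, where
\begin{equation}\label{eq:xi}
\xi=m+\frac{A\delta(Y-\mu_1)+(1-A)(Y-\mu_0)}{D}+\frac{\delta\tau(A-\pi)}{D^2}.
\end{equation}
We assume throughout that $P\phi^2<\infty$, since otherwise the limit law is undefined. Both fractions in \eqref{eq:xi} have conditional mean zero given $X$. Hence
\begin{equation}\label{eq:center}
E[\xi\mid X]=m,\qquad P\xi=\Psi,\qquad \|\xi-m\|<\infty .
\end{equation}

Let $\hat\pi:\mathcal X\to[0,1]$ and $\hat\mu_0,\hat\mu_1:\mathcal X\to\mathbb R$ be fitted functions. A hat on any of $\tau,D,d,m,\xi$ means that these replace $\pi,\mu_0,\mu_1$ in its definition. The one-step and cross-fitted estimators are
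\[
\hat\Psi_{\rm OS}=P_n\hat\xi,\qquad \hat\Psi_{\rm CF}=\frac1K\sum_{k=1}^K P_{n,k}\hat\xi_k .
\]
Here $K\ge2$ is fixed, and the sample is split, independently of the data, into folds of sizes $n_k$ with $n_k/n\to1/K$. The empirical measure of fold $k$ is $P_{n,k}$, and $\hat\xi_k$ is fitted on the other folds.

The whole analysis rests on the following algebraic fact.

\begin{proposition}[Error identity]\label{prop:key}
Put $e=\hat\pi-\pi$, $u=\hat m-m$ and $b=(1-\delta)/\hat D$. The error $\Delta=\hat\xi-\xi$ satisfies
\begin{equation}\label{eq:key}
\boxed{\;\Delta=b\,\{(A-\hat\pi)\,u+e\,(\xi-m)\}\;}
\end{equation}
and
\begin{equation}\label{eq:u}
u=\hat d(\hat\mu_1-\mu_1)+(1-\hat d)(\hat\mu_0-\mu_0)+\frac{\delta\tau}{D\hat D}\,e .
\end{equation}
If $\Delta$ is integrable, it follows that
\begin{equation}\label{eq:bias}
P\Delta=-P(b\,u\,e).
\end{equation}
\end{proposition}

In \eqref{eq:key} the outcome enters only through the fixed square-integrable function $\xi-m$, and the fitted regressions enter only through their errors. This is why no bound on $Y$ or $\hat\mu_a$ is needed.

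\section{Asymptotic Analysis of Policy Evaluation}\label{sec:asym}

The first two theorems are numbered as in \citet{zhao}.

\begin{theorem}\label{thm:os}
Suppose that
\begin{itemize}
\item[\rm(i)] $r:=\|\hat\pi-\pi\|+\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|=o_p(n^{-1/4})$;
\item[\rm(ii)] a fixed $P$-Donsker class contains $\xi$ and, with probability tending to one, $\hat\xi$;
\item[\rm(iii)] $\max\{\delta,\,1/\delta,\,|(1-\delta)\tau|\}\le M$ almost surely, for some constant $M$.
\end{itemize}
Then $\sqrt n(\hat\Psi_{\rm OS}-\Psi)=\G_n\phi+o_p(1)$, which converges in distribution to $\mathcal N(0,P\phi^2)$.
\end{theorem}

\begin{theorem}\label{thm:cf}
Suppose that {\rm(i)} holds for each of the $K$ fits and that {\rm(iii)} holds. Then $\sqrt n(\hat\Psi_{\rm CF}-\Psi)=\G_n\phi+o_p(1)$, which converges in distribution to $\mathcal N(0,P\phi^2)$.
\end{theorem}

Condition (i) is that of \citet{zhao}. Condition (ii) is their Donsker condition in the sense in which their proof uses it, namely for the estimated influence function as well as the true one. Centering is immaterial, because $\G_n$ vanishes on constants.

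Condition (iii) and $P\phi^2<\infty$ both hold when $Y$, $\delta$ and $1/\delta$ are bounded. They also allow unbounded outcomes, such as the Gaussian ones in the main simulation of \citet{zhao}. The next result shows that (iii) cannot be relaxed.

\begin{theorem}\label{thm:conv}
Suppose that $\|\tau\|<\infty$ and that {\rm(iii)} fails for every $M$. Then there is a nonrandom sequence $(\hat\pi,\hat\mu_0,\hat\mu_1)$ satisfying {\rm(i)} and {\rm(ii)} for which, along a subsequence, both $\sqrt n(\hat\Psi_{\rm OS}-\Psi)$ and $\sqrt n(\hat\Psi_{\rm CF}-\Psi)$ converge in distribution to $\mathcal N(c,P\phi^2)$ with $c\in\{-1,1\}$.
\end{theorem}

Thus, for any $P$ and $\delta$ with $\phi,\tau\in L_2(P)$, the centered normal limit holds for all admissible fits if and only if (iii) holds.

\begin{remark}
Let $X$ be uniform on $(0,1)$, and take $\pi=1/2$, $Y=A$ and $\delta(x)=x$. Then $Y$, $\delta$ and $\phi$ are bounded, yet Theorem~\ref{thm:conv} applies. So upper bounds on $|Y|$ and $\delta$ do not suffice, even in a randomized trial. What fails in the argument of \citet{zhao} is the claim that the constants in their remainder bound are $O_p(1)$. A lower bound on $\hat D$ can take the place of the one on $\delta$; see Remark~\ref{rm:denom}.
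\end{remark}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:os} and \ref{thm:cf} are proved in full in Sections~\ref{sm:key} and \ref{sm:main}. Apart from Proposition~\ref{prop:key}, the proof uses elementary inequalities, the central limit theorem and, for Theorem~\ref{thm:os} only, the equicontinuity that the Donsker hypothesis provides. It involves no differentiation and does not use the fact that $\phi$ is an influence function. That fact is what makes the limiting variance efficient, and Remark~\ref{rm:eif} recovers it in a few lines.

Our results concern a fixed policy. The constrained learning results of \citet[Theorems~3 and 4]{zhao} also involve optimization over a class of policies, and we make no claim about them. It would be interesting to find the analogue of the exact condition (iii) for several time points.

\newpage
\appendix

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
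\end{center}

\section{Proof of Proposition~\ref{prop:id}}

The assumptions give $\pi\mu_1=E[AY\mid X]=\pi E[Y(1)\mid X]$, and likewise $(1-\pi)\mu_0=(1-\pi)E[Y(0)\mid X]$. Multiply these by $\delta/D$ and $1/D$ respectively, add, and integrate. \qed

\section{Proof of Proposition~\ref{prop:key}}\label{sm:key}

Let $W=1+(\delta-1)A$. By \eqref{eq:defs}, $\mu_1-m=(1-\pi)\tau/D$ and $\mu_0-m=-\delta\pi\tau/D$. So by \eqref{eq:xi}, $D(\xi-m)$ equals $\delta(Y-\mu_1)+\delta(\mu_1-m)$ when $A=1$, and $(Y-\mu_0)+(\mu_0-m)$ when $A=0$. The same algebra applies with hats, so
\begin{equation}\label{eq:compact}
D(\xi-m)=W(Y-m),\qquad \hat D(\hat\xi-\hat m)=W(Y-\hat m).
\end{equation}
Subtract the first equation from the second and insert $\hat\xi-\hat m=\Delta+(\xi-m)-u$. This gives
\[
\hat D\Delta=(\hat D-W)\,u+(D-\hat D)(\xi-m),
\]
which is \eqref{eq:key}, because $\hat D-W=(1-\delta)(A-\hat\pi)$ and $D-\hat D=(1-\delta)e$.

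Equation \eqref{eq:u} follows from the definition of $m$ and from $\hat d-d=\delta e/(D\hat D)$. For \eqref{eq:bias}, condition on $X$ in \eqref{eq:key}: the conditional mean of $A-\hat\pi$ is $-e$, and that of $\xi-m$ is zero by \eqref{eq:center}. \qed

\section{Proof of Theorems~\ref{thm:os} and \ref{thm:cf}}\label{sm:main}

\noindent{\bf The error.} Since $D,\hat D\ge\min(1,\delta)$, each of $|b|$, $1/\hat D$ and $\delta/(D\hat D)$ is at most $\max(\delta,1/\delta)\le M$. In particular $|b\tau|\le M^2$ by (iii), and \eqref{eq:u} gives
\begin{equation}\label{eq:point}
|bu|\le M^3\bigl(|\hat\mu_1-\mu_1|+|\hat\mu_0-\mu_0|+|e|\bigr).
\end{equation}
Insert this into \eqref{eq:key} and \eqref{eq:bias}. In the former, use $|A-\hat\pi|\le1$ and $|e|\le1$, and split according to whether $|\xi-m|\le n^{1/4}$. In the latter, use the Cauchy--Schwarz inequality. On the event $r<\infty$, whose probability tends to one, (i) and \eqref{eq:center} yield
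\begin{align}
\|\Delta\|&\le M^3r+Mn^{1/4}r+M\bigl\|(\xi-m)\,I\{|\xi-m|>n^{1/4}\}\bigr\|=o_p(1),\label{eq:norm}\\
|P\Delta|&\le M^3r^2=o_p(n^{-1/2}).\label{eq:mean}
\end{align}

\medskip
\noindent{\bf The one-step estimator.} Since $P\xi=\Psi$,
\[
\sqrt n(\hat\Psi_{\rm OS}-\Psi)=\G_n\phi+\G_n\Delta+\sqrt n\,P\Delta .
\]
A Donsker class $\mathcal F$ is asymptotically equicontinuous \citep[Section~2.1.2]{vw}: whenever $\epsilon_n\downarrow0$,
\[
\sup\{|\G_n(f-g)|: f,g\in\mathcal F,\ \|f-g\|\le\epsilon_n\}\to0\quad\text{in outer probability}.
\]
Thus $\G_n\Delta=o_p(1)$ by (ii) and \eqref{eq:norm}. The last term is $o_p(1)$ by \eqref{eq:mean}, and the central limit theorem applies to $\G_n\phi$.

\medskip
\noindent{\bf The cross-fitted estimator.} We use the usual conditioning argument \citep{chernozhukov}. Let $\Delta_k=\hat\xi_k-\xi$. Given the split and the $k$th fit, $P_{n,k}\Delta_k$ is an average of independent copies of $\Delta_k(O)$. Its conditional second moment is therefore at most
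\[
\|\Delta_k\|^2/n_k+(P\Delta_k)^2=o_p(1/n),
\]
by \eqref{eq:norm} and \eqref{eq:mean}. The conditional Markov inequality and bounded convergence give $P_{n,k}\Delta_k=o_p(n^{-1/2})$. Finally,
\begin{equation}\label{eq:folds}
\sqrt n(\hat\Psi_{\rm CF}-\Psi)=\G_n\phi+\sum_{k=1}^K\Bigl(\frac1K-\frac{n_k}n\Bigr)\sqrt n\,P_{n,k}\phi+\frac{\sqrt n}K\sum_{k=1}^KP_{n,k}\Delta_k ,
\end{equation}
and the middle term is $o_p(1)$ because $\sqrt n\,P_{n,k}\phi=O_p(1)$. \qed

\begin{remark}\label{rm:denom}
Condition (iii) was used only to bound $|b|$ and $|b\delta\tau|/(D\hat D)$ uniformly in $x$, and bounds of order $O_p(1)$ serve equally well. Since $\delta/D\le\max(1,\delta)$, both theorems also hold with (iii) replaced by the following: $\delta$ and $\tau$ are bounded, and $\sup_x1/\hat D(x)=O_p(1)$ for each fit.
\end{remark}

\begin{remark}\label{rm:eif}
To see that $\phi$ is the efficient influence function, let $dP_\epsilon=(1+\epsilon h)\,dP$, with $h$ bounded and $Ph=0$. Under any distribution, $m=E[WY\mid X]/E[W\mid X]$. By \eqref{eq:compact} and \eqref{eq:center}, its value $m_\epsilon$ under $P_\epsilon$ satisfies
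\[
m_\epsilon-m=\frac{E[(1+\epsilon h)W(Y-m)\mid X]}{E[(1+\epsilon h)W\mid X]}=\frac{\epsilon\,E[h(\xi-m)\mid X]}{1+\epsilon\,E[hW\mid X]/D}.
\]
The last denominator differs from $1$ by at most $|\epsilon|\sup|h|$. Hence $\Psi(P_\epsilon)=P\{(1+\epsilon h)m_\epsilon\}=\Psi+\epsilon P(h\phi)+O(\epsilon^2)$, as required in the nonparametric model.
\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}

\noindent{\bf A family of perturbations.} Let $s=1$ where $\tau\ge0$ and $s=-1$ elsewhere. For $p\in(0,1)$ and a measurable set $B\subset\mathcal X$, take
\[
e=(p-\pi)I_B,\qquad \hat\pi=\pi+e,\qquad \hat\mu_a=\mu_a+se\quad(a=0,1).
\]
Then $r=3\|e\|$. On $B$, the denominator $\hat D$ equals $D_p:=\delta p+1-p$. The error is $\Delta=I_B\Delta^{(p)}$, where $\Delta^{(p)}$ is the error for $B=\mathcal X$. For that choice of $B$,
\[
|b|\le1/\min(p,1-p),\qquad |u|=|se+(\hat d-d)\tau|\le1+|\tau|,
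\]
so $\Delta^{(p)}\in L_2(P)$ by \eqref{eq:key}. For every $B$, equations \eqref{eq:u} and \eqref{eq:bias} now give
\[
P\Delta=-P(\kappa e^2),\qquad \kappa=\frac{s(1-\delta)}{D_p}\Bigl(1+\frac{\delta|\tau|}{DD_p}\Bigr).
\]

\medskip
\noindent{\bf Choice of $p$ and $B$.} Let $H$ be the first of the three functions $\delta$, $1/\delta$, $|(1-\delta)\tau|$ that is not essentially bounded. Then $P(H>t)$ is positive for every $t$ and tends to zero as $t\to\infty$.

Fix an integer $j\ge1$. Choose $p\in(0,1)$ with $P\{\pi(X)=p\}=0$, which excludes only countably many values. Require also $p<1/j$ in the first case and $1-p<1/j$ in the second. Then $|\kappa|\ge j$ almost surely on $\{H>t\}$, for all large $t$. In the first two cases this holds because $|\kappa|\ge|1-\delta|/D_p$, a ratio that tends to $1/p$ as $\delta\to\infty$ and to $1/(1-p)$ as $\delta\to0$. In the third case $\delta$, $D$ and $D_p$ are bounded above and away from zero, so $|\kappa|$ is at least a positive constant times $H$.

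Increase $t$ until $\|\Delta^{(p)}I\{H>t\}\|\le2^{-j}$. Let $B$ be a subset of $\{H>t\}$ of positive probability on which $\kappa$ has constant sign. The resulting functions $e_j$ and $\Delta_j$ satisfy
\begin{equation}\label{eq:bad}
0<j\|e_j\|^2\le|P\Delta_j|\le\|\Delta_j\|\le2^{-j}.
\end{equation}

\medskip
\noindent{\bf Choice of sample sizes.} Put $N_j=\lceil(P\Delta_j)^{-2}\rceil\ge4^j$. Pass to a subsequence along which $N_j$ is strictly increasing and $P\Delta_j$ has a fixed sign $c$. Then $\sqrt{N_j}\,P\Delta_j\to c$. Use the $j$th perturbation when $n=N_j$, and the true nuisance functions at all other sample sizes.

Condition (i) holds because, at $n=N_j$, \eqref{eq:bad} gives $\sqrt n\,r^2\le9\sqrt{N_j}\,|P\Delta_j|/j\to0$.

For (ii), let $\mathcal F=\{\xi\}\cup\{\xi+\Delta_j:j\ge1\}$. By \citet[Theorem~18.14]{vdv} and the multivariate central limit theorem, $\mathcal F$ is Donsker provided that, for every $\epsilon>0$, it has a finite partition for which the largest oscillation of $\G_n$ within a cell exceeds $\epsilon$ with probability at most $\epsilon$, for all $n$. Take the functions $\xi+\Delta_j$ with $j\le J$ as singletons and the rest as one cell. For large $J$ this partition has the required property, by Markov's inequality and
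\[
E\sup_{j>J}|\G_n\Delta_j|\le\sum_{j>J}\|\Delta_j\|\le2^{-J}.
\]

Along $n=N_j$, the variables $\sqrt n\,P_n\Delta_j$ and $\sqrt n\,P_{n,k}\Delta_j$ have means tending to $c$ and, by \eqref{eq:bad}, variances tending to zero. By \eqref{eq:folds} and the identity $\sqrt n(\hat\Psi_{\rm OS}-\Psi)=\G_n\phi+\sqrt n\,P_n\Delta_j$, both normalized errors equal $\G_n\phi+c+o_p(1)$. They therefore converge in distribution to $\mathcal N(c,P\phi^2)$. \qed

\end{document}
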